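\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\JAR}{\mathrm{JAR}_n}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{\bf Independence of quadratic-type and maximum-type weak instrument tests without dimension restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With many weak instruments, a jackknifed Anderson-Rubin statistic can be combined with the Sup Score statistic because the two are asymptotically independent. The existing theorem gives no rate, and it requires $(\log K)^{13}=o(n)$, where $K$ is the number of instruments and $n$ is the sample size. We show that no relation between $K$ and $n$ is needed. For sub-Gaussian instruments and errors with nondegenerate scores, the joint null distribution function is within $C(n^{-1/2}+K^{-1/2}\log K)$ of a product, for all $n$ and $K$. The maximum need not have a Gumbel limit or a Gaussian approximation. A matching lower bound shows that the rate is optimal when $K\le n(\log n)^2$. As a consequence, Fisher's combination is asymptotically valid with any valid $p$-value function for the maximum.
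\end{abstract}

\section{Introduction}\label{sec1}

Applications of instrumental variables (IVs) often involve a large number of instruments, each of which says little about the endogenous regressor. Tests in the tradition of \citet{AR} suit this situation, since their null distribution does not depend on the strength of the first stage. When the number $K$ of instruments may exceed the sample size $n$, two kinds of such tests are available. Quadratic-type tests \citep{Dovi,Lim,Huo} accumulate many small signals. The maximum-type Sup Score test of \citet{BCCH} looks for a few large ones.

\citet{Ding} joined the two approaches. They introduced a tuning-free quadratic-type statistic $\JAR$, and their Theorem 3.5 states that it is asymptotically independent of the Sup Score statistic $M_n$. This justifies combining the two $p$-values by Fisher's method. The theorem assumes $(\log K)^{13}=o(n)$, together with correlation conditions that give $M_n$ a Gumbel limit. It does not bound the dependence at a given $(n,K)$. For $K=100$, the quantity $(\log K)^{13}$ already exceeds $10^8$.

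Independence of sums and maxima has been studied in many other models, for instance by \citet{Hsing} and \citet{He}. \citet{LiXue} obtained an explicit rate for the sample covariances of mutually independent variables. \citet{Feng} treated Gaussian vectors, allowing the largest eigenvalue to diverge. Their result for the studentized one-sample statistics assumes Gaussian data and $n\asymp K^{\epsilon}$ with $1/2<\epsilon\le1$. Recently, \citet{Shi} isolated an argument common to much of this literature: the maximum is expanded by inclusion-exclusion, and each finite set of exceedances is decoupled from the sum. That argument requires control of the binomial moments of the number of exceedances. One may instead pass through a Gaussian approximation of the maximum, for which see \citet{CCKK26} and the references there. For non-Gaussian data, the usual tools for both routes need $\log K$ to be smaller than a power of $n$. Indeed, $M_n\le\sqrt n$ always holds, so $M_n$ cannot resemble a maximum of $K$ independent normal variables once $\log K\ge n$.

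In this paper, we bound the dependence without identifying the distribution of $M_n$. There are three contributions.
\begin{itemize}
\item We prove that, for all $n\ge2$ and $K\ge2$,
\[
\sup_{x,u}\big|\Pr(\JAR\le x,\,M_n\le u)-\Phi(x)\Pr(M_n\le u)\big|
\le C\Big(\frac1{\sqrt n}+\frac{\log K}{\sqrt K}\Big).
\]
We use only the sub-Gaussian assumption of \citet{Ding} and a lower bound on the score variances. Their theorem also needs some such nondegeneracy. Their growth condition and their restriction on highly correlated pairs are removed.
\item We show that the term $K^{-1/2}\log K$ is attained by independent Gaussian instruments. The bound is therefore of optimal order when $K\le n(\log n)^2$, which includes the case of $K$ proportional to $n$.
\item We deduce that Fisher's combination has asymptotic level $\alpha$ whenever the $p$-value attached to $M_n$ is itself valid.
\end{itemize}
To our knowledge, neither the optimal rate nor independence without a growth condition was previously known for these statistics.

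Section \ref{sec2} recalls the model and the tests. Section \ref{sec3} states the results, and Section \ref{sec4} discusses their limits. The detailed proofs are in the Supplementary Material that follows the references.

\textbf{Notation.} We write $|a|$ for the Euclidean norm of a vector, $|a|_\infty$ for its maximum norm, and $|J|$ for the size of a set. Let $[K]=\{1,\dots,K\}$. For a random variable $X$, let $\|X\|_p=(\E|X|^p)^{1/p}$ and $\|X\|_{\psi_r}=\inf\{t>0:\E\exp(|X/t|^r)\le2\}$. For a random vector, $\|X\|_{\psi_r}=\sup_{|a|=1}\|a^\top X\|_{\psi_r}$. The standard normal distribution function is $\Phi$. Positive constants $c,C$ may change from line to line, and they depend only on $c_0,c_1$ in Assumption \ref{ass}. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{Inference procedures}\label{sec2}

The observations $(Y_i,X_i,Z_i)$, $i\in[n]$, are independent copies of $(Y,X,Z)$, where
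\[
Y=X\beta+\varepsilon,\qquad X=Z^\top\Pi+v,\qquad Z\in\R^K,\qquad \E(Z\varepsilon)=0.
\]
Their distribution may depend on $(n,K)$. To test $H_0:\beta=\beta_0$, form the scores $g_i=(Y_i-X_i\beta_0)Z_i$. Under $H_0$ they are copies of the centered vector $g=\varepsilon Z$. The first stage then plays no role, so all results below hold for arbitrarily weak instruments.

Let $S_m=\sum_{i\le m}g_i$ and $T_{mk}=S_{mk}/(\sum_{i\le m}g_{ik}^2)^{1/2}$, with $0/0=0$. The statistics of \citet{Ding} and \citet{BCCH} are, respectively,
\[
\JAR=\frac{\sum_{i\ne j}g_i^\top g_j}{\{2\sum_{i\ne j}(g_i^\top g_j)^2\}^{1/2}},
\qquad M_n=\max_{k\in[K]}|T_{nk}|.
\]
Put $p_J=1-\Phi(\JAR)$. Let $p_M\in[0,1]$ be any nonrandom, nonincreasing function of $M_n$. The Fisher-combination test rejects when
\[
F_n=-2\log p_J-2\log p_M\ge l(\alpha),
\]
where $l(\alpha)$ is the upper $\alpha$-quantile of $\chi^2_4$. \citet{Ding} take $p_M=1-G(M_n^2-2\log K+\log\log K)$, with $G(y)=\exp(-\pi^{-1/2}e^{-y/2})$.

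\section{Theoretical results}\label{sec3}

After stating the assumption, we reduce the joint distribution to a single quantity in Section \ref{sec32} and bound that quantity in Section \ref{sec33}. Section \ref{sec34} contains the main theorem and its consequences. Throughout, $n\ge2$ and $K\ge2$.

\subsection{Assumptions}

\begin{assumption}\label{ass}
There are positive constants $c_0,c_1$ such that
\begin{itemize}
\item[(i)] $\|Z\|_{\psi_2}\le c_0$ and $\|\varepsilon\|_{\psi_2}\le c_0$;
\item[(ii)] $\sigma_k^2:=\E(\varepsilon^2Z_k^2)\ge c_1$ for every coordinate $Z_k$ of $Z$.
\end{itemize}
\end{assumption}

Part (i) is contained in Assumption 3.1 of \citet{Ding}. It allows heteroskedasticity, and it does not require $Z$ to be a linear transform of independent variables. Part (ii) holds if the instruments are standardized and $\E(\varepsilon^2\mid Z)\ge c_1$.

\citet{Ding} do not list (ii), but some condition of this kind is necessary. Let $Z\sim N(0,I_n)$, and let $\varepsilon$ be independent of $Z$, equal to a random sign with probability $1/n$ and to zero otherwise. This design is sub-Gaussian with $K=n$ and uncorrelated scores. Yet all scores vanish with probability tending to $e^{-1}$, so neither statistic has a continuous limit.

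Under Assumption \ref{ass}, the matrix $\Sigma=\E(gg^\top)$ has bounded eigenvalues, and Assumptions 3.2 and 3.4(ii) of \citet{Ding} hold automatically. Their Assumptions 3.3 and 3.4(i) may both fail. For example, $K$ may exceed $e^n$, and every instrument may appear twice.

\subsection{Theoretical results for the quadratic-type test}\label{sec32}

Let $\cF_m$ be the $\sigma$-field of the first $m$ observations. For $u\in\R\cup\{\infty\}$, define
\[
\chi_u=\ind\{M_n\le u\},\qquad
\Gamma(u)=\E\big|S_{n-1}^\top\,\E(g_n\chi_u\mid\cF_{n-1})\big|.
\]
The conditional expectation is the direction in which the last score influences the event $\{M_n\le u\}$. Thus $\Gamma(u)$ measures how well this direction is aligned with the sum of the other scores.

\begin{proposition}\label{prop1}
Under Assumption \ref{ass} and $H_0$, for every $u$,
\[
\sup_x\big|\Pr(\JAR\le x,\,M_n\le u)-\Phi(x)\Pr(M_n\le u)\big|
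\lesssim\frac1{\sqrt n}+\frac{1+\Gamma(u)}{\sqrt K}.
\]
\end{proposition}

Since $\Gamma(\infty)=0$, Proposition \ref{prop1} also supplies the rate $n^{-1/2}+K^{-1/2}$ for the normal limit in Theorem 3.1 of \citet{Ding}.

\subsection{Theoretical results for the maximum-type test}\label{sec33}

\begin{proposition}\label{prop2}
Under Assumption \ref{ass} and $H_0$, every $u\in\R$ satisfies at least one of
\[
\Pr(M_n\le u)\le Cn^{-1/2},\qquad\qquad
\Gamma(u)\le C\big(\log K+\sqrt{K/n}\big).
\]
\end{proposition}

This is the central step, and it rests on two arguments. When $K\le n^{10}$, only a bounded number of coordinates usually lie close enough to the threshold to be moved across it by one observation. We control how often this happens by a weighted form of the sensitivity bound of \citet{Kane} for intersections of halfspaces.

When $K>n^{10}$, we fix all but two observations. We show that $\chi_u$ can then be evaluated, with small error, from two messages about the remaining pair whose total entropy is $O(K^{2/3}\log K)$. Such messages are too short to reveal much about the inner product of two scores in $\R^K$. This idea is inspired by the set-disjointness protocol of \citet{BFS}.

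\subsection{Theoretical results for the Fisher-combination test}\label{sec34}

Write $\delta_{n,K}=n^{-1/2}+K^{-1/2}\log K$, and measure dependence by
\[
d_{n,K}=\sup_{x,u}\big|\Pr(\JAR\le x,\,M_n\le u)-\Pr(\JAR\le x)\Pr(M_n\le u)\big|.
\]

\begin{theorem}\label{thm1}
Under Assumption \ref{ass} and $H_0$, for all $n\ge2$ and $K\ge2$,
\[
\sup_{x,u}\big|\Pr(\JAR\le x,\,M_n\le u)-\Phi(x)\Pr(M_n\le u)\big|\le C\delta_{n,K}.
\]
Consequently, $d_{n,K}\le2C\delta_{n,K}$.
\end{theorem}

Theorem \ref{thm1} follows directly from the two propositions. In the first case of Proposition \ref{prop2}, both terms in the difference are $O(n^{-1/2})$. In the second case, Proposition \ref{prop1} applies. The next result shows that the logarithm cannot be removed.

\begin{theorem}\label{thm2}
Let $Z\sim N(0,I_K)$, and let $\varepsilon$ be a symmetric random sign independent of $Z$. There are absolute constants $c>0$ and $K_0$ such that, under $H_0$,
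\[
d_{n,K}\ge c\,\frac{\log K}{\sqrt K}\qquad\text{whenever }K_0\le K\le n^2.
\]
\end{theorem}

This design satisfies Assumption \ref{ass} with $c_0=2$ and $c_1=1$. If $K_0\le K\le n(\log n)^2$, then $\delta_{n,K}\asymp K^{-1/2}\log K$. In that range the two theorems determine the worst-case order of the dependence.

\begin{corollary}\label{cor1}
Under Assumption \ref{ass} and $H_0$, let $n,K\to\infty$ at any relative speed. If $M_n^2-2\log K+\log\log K$ converges in distribution to $G$, then for all $x,y$,
\[
\Pr(\JAR\le x,\ M_n^2-2\log K+\log\log K\le y)\to\Phi(x)G(y).
\]
\end{corollary}

Corollary \ref{cor1} is immediate from Theorem \ref{thm1}, and it is the conclusion of Theorem 3.5 of \citet{Ding}. The validity of the combination, however, does not depend on a Gumbel limit.

\begin{corollary}\label{cor2}
Under Assumption \ref{ass} and $H_0$, suppose that $\Pr(p_M\le t)\le t+\eta$ for all $t\in[0,1]$. Then, for all $\alpha\in(0,1)$,
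\[
\Pr\{F_n\ge l(\alpha)\}\le\alpha+\eta+C\delta_{n,K}^{1/2}.
\]
If $|\Pr(p_M\le t)-t|\le\eta$ for all $t\in[0,1]$, the rejection probability is within $\eta+C\delta_{n,K}^{1/2}$ of $\alpha$.
\end{corollary}

For example, the Bonferroni $p$-value $p_M=\min[1,2K\{1-\Phi(M_n)\}]$ satisfies the first condition with $\eta\to0$ when $K\to\infty$ and $\log K=o(n^{1/3})$. If each coordinate of $g$ is symmetric, then $p_M=\min(1,2Ke^{-M_n^2/2})$ satisfies it with $\eta=0$ for all $n$ and $K$. Both claims are checked in Section \ref{secF}.

\section{Conclusions and discussions}\label{sec4}

The quadratic-type and maximum-type statistics are nearly independent as soon as $n$ and $K$ are both large. A restriction on the growth of $K$ matters only for calibrating the maximum. With $K$ proportional to $n$, the worst-case dependence has order $K^{-1/2}\log K$.

Three limits of the analysis should be noted. First, when $K$ is much larger than $n(\log n)^2$ our bound is of order $n^{-1/2}$, and we do not know whether this is optimal. Second, the sub-Gaussian condition excludes instruments with strong common factors, as it does in \citet{Ding}. Third, the results concern the null hypothesis and independent observations. Extensions in these directions remain open.

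\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Preliminaries}

We work under $H_0$ and view the scores as the rows of a matrix. Both propositions are trivial for bounded $n$, so we take $n$ larger than a constant depending on $c_0,c_1$. In expectations, $g$ is a generic score, and $g_{(k)}$ is its $k$-th coordinate.

Assumption \ref{ass} gives $\|g\|_{\psi_1}\le c_0^2$. Hence $\lambda_{\max}(\Sigma)\lesssim1$, $\sigma_k\asymp1$, and $\tr\Sigma\asymp\tr\Sigma^2\asymp K$. The correlations $\rho_{kl}$ of the coordinates of $g$ satisfy
\begin{equation}\label{rho}
\max_k\sum_l\rho_{kl}^2\lesssim1.
\end{equation}
For each fixed $p$, the inequalities of Rosenthal and Minkowski give
\begin{equation}\label{mom}
\|a^\top S_m\|_p\lesssim\sqrt m\,|a|,\qquad
\big\||S_m|\big\|_p\lesssim\sqrt{mK},\qquad
\|g_1^\top g_2\|_p\lesssim\sqrt K.
\end{equation}
Since $g$ is centered, every square-integrable scalar $\psi$ satisfies
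\begin{equation}\label{cov}
|\E(g\psi)|\lesssim\operatorname{Var}(\psi)^{1/2}.
\end{equation}

\begin{lemma}\label{quant}
For a real random variable $X$ and an integer $L\ge2$, there is a map $q:\R\to\R$ with at most $2L$ values such that $\Pr\{\ind_I(X)\ne\ind_I(q(X))\}\le2/L$ for every interval $I$.
\end{lemma}

\begin{proof}
Partition $\R$ into the $j/L$-quantiles of $X$, $0<j<L$, and the open intervals that remain. Each open cell has probability at most $1/L$. Let $q$ send every cell to one of its points. A disagreement can occur only in an open cell that contains an endpoint of $I$.
\end{proof}

\section{Proof of Proposition \ref{prop1}}

Put $h_{ij}=g_i^\top g_j$ and $\omega^2=2n(n-1)\tr\Sigma^2\asymp n^2K$. Add an independent row $g_{n+1}$. For $m\in\{n-1,n,n+1\}$, define
\[
Q_m=\frac1\omega\sum_{i\ne j\le m}h_{ij},\qquad
V_m=\frac{\sum_{i\ne j\le m}h_{ij}^2}{m(m-1)\tr\Sigma^2},\qquad
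D_m=|Q_m|\,|V_m-1|.
\]
Then $\JAR=Q_n/\sqrt{V_n}$ and $\E V_m=1$. By \eqref{mom}, the martingale increments of $Q_m$ and $V_m$ along $(\cF_i)$ have $L^4$ norms $O(n^{-1/2})$ and $O(n^{-1})$. Burkholder's inequality gives $\|Q_m\|_4\lesssim1$ and $\|V_m-1\|_4\lesssim n^{-1/2}$. Directly from \eqref{mom}, $\|Q_{m+1}-Q_m\|_4\lesssim n^{-1/2}$ and $\|V_{m+1}-V_m\|_4\lesssim n^{-1}$. Therefore
\begin{equation}\label{D}
\|D_m\|_2\lesssim n^{-1/2},\qquad\|D_{m+1}-D_m\|_2\lesssim n^{-1}.
\end{equation}
For $B=I_K$ or $B=\Sigma$,
\[
\operatorname{Var}(S_m^\top BS_m)=m\operatorname{Var}(g^\top Bg)+2m(m-1)\tr\{(B\Sigma)^2\}\lesssim nK^2+n^2K.
\]
By Chebyshev's inequality, the event
\[
\mathcal A_m=\{S_m^\top\Sigma S_m\ge m\tr(\Sigma^2)/2,\ |S_m|^2\le2m\tr\Sigma\}
\]
satisfies $\Pr(\mathcal A_m^c)\lesssim n^{-1}+K^{-1}$.

The next lemma adapts the randomized concentration method of \citet{CS} to a degenerate statistic.

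\begin{lemma}\label{conc}
For $m\in\{n-1,n\}$, $x\in\R$ and $t\ge0$,
\[
\Pr(|Q_m-x|\le t+D_m)\lesssim t+n^{-1/2}+K^{-1}.
\]
\end{lemma}

\begin{proof}
Let $\Delta=Q_{m+1}-Q_m=2g_{m+1}^\top S_m/\omega$. On $\mathcal A_m$ we have $\E(\Delta^2\mid\cF_m)\ge1/n$ and $\E(|\Delta|^3\mid\cF_m)\lesssim n^{-3/2}$. Take $\eta=Cn^{-1/2}$ with $C$ large. Then, on $\mathcal A_m$,
\[
\E\{|\Delta|\min(|\Delta|,\eta)\mid\cF_m\}\ge\E(\Delta^2-|\Delta|^3/\eta\mid\cF_m)\ge1/(2n).
\]
Let $\psi_d(w)$ be $w-x$ truncated to $[-(d+t+\eta),\,d+t+\eta]$. The variable $\Delta\{\psi_{D_m}(Q_{m+1})-\psi_{D_m}(Q_m)\}$ is nonnegative. It is at least $|\Delta|\min(|\Delta|,\eta)$ when $|Q_m-x|\le t+D_m$. Since $\E\{\Delta\psi_{D_m}(Q_m)\}=0$, we get
\begin{align*}
\tfrac12\Pr(|Q_m-x|\le t+D_m,\ \mathcal A_m)
&\le(m+1)\E\{\Delta\psi_{D_m}(Q_{m+1})\}\\
&\le(m+1)\E\{\Delta\psi_{D_{m+1}}(Q_{m+1})\}\\
&\quad+(m+1)\|\Delta\|_2\|D_{m+1}-D_m\|_2.
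\end{align*}
By exchangeability of the rows, the first term on the right equals $2\E\{Q_{m+1}\psi_{D_{m+1}}(Q_{m+1})\}$. By \eqref{D}, both terms are $O(t+n^{-1/2})$.
\end{proof}

Write $Q=Q_n$. If $V_n\ge1/2$, then $|\JAR-Q|\le D_n$. Also $\Pr(V_n<1/2)\lesssim1/n$. By Lemma \ref{conc}, it suffices to prove the proposition with $Q$ in place of $\JAR$.

Let $f$ be the bounded solution of Stein's equation $f'(w)-wf(w)=\ind\{w\le x\}-\Phi(x)$, with $f'(x)$ defined by the equation. It satisfies $|f|\le1$ and $|f'|\le1$ \citep[Lemma 2.3]{CGS}. Hence
\begin{equation}\label{fprime}
|f'(w)-f'(w')|\le(1+|w|)|w-w'|+|\ind\{w\le x\}-\ind\{w'\le x\}|.
\end{equation}
Let $\Delta_i=2g_i^\top(S_n-g_i)/\omega$, so that $\sum_i\Delta_i=2Q$ and $Q-\Delta_n=Q_{n-1}$. As $\chi_u$ is symmetric in the rows,
\[
\E[\chi_u\{\ind(Q\le x)-\Phi(x)\}]=A_1+A_2-A_3,
\]
where
\begin{align*}
A_1&=\E\Big\{\chi_uf'(Q)\Big(1-\tfrac12\sum_i\Delta_i^2\Big)\Big\},\\
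A_2&=\tfrac n2\E\big[\chi_u\Delta_n\{\Delta_nf'(Q)-f(Q)+f(Q_{n-1})\}\big],\\
A_3&=\tfrac n2\E\{\chi_u\Delta_nf(Q_{n-1})\}.
\end{align*}

\emph{The term $A_1$.} We have $\frac12\sum_i\Delta_i^2=V_n+2\omega^{-2}\sum h_{ij}h_{il}$, where the last sum runs over distinct $i,j,l$. The expectation $\E(h_{ij}h_{il}h_{i'j'}h_{i'l'})$ vanishes if some index occurs only once. There remain $O(n^3)$ terms in which the two triples agree as sets, each of size $O(K^2)$. There also remain $O(n^4)$ terms with $i\ne i'$ and $\{j,l\}=\{j',l'\}$, each equal to $\tr\Sigma^4\lesssim K$. Thus $|A_1|\lesssim n^{-1/2}+K^{-1/2}$.

\emph{The term $A_2$.} Put $R=|Q_{n-1}-x|$. By \eqref{fprime},
\[
|A_2|\le n\E\{(1+|Q|)|\Delta_n|^3\}+n\E[\Delta_n^2\ind\{R\le|\Delta_n|\}].
\]
The first term is $O(n^{-1/2})$. For the second, use $\ind\{R\le|\Delta_n|\}\le(1+n\Delta_n^2)/(1+nR^2)$ and condition on $\cF_{n-1}$. With $r=|S_{n-1}|^2/(nK)$, it is at most
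\[
C\,\E\frac{r+r^2}{1+nR^2}\lesssim\E\frac1{1+nR^2}+\Pr(\mathcal A_{n-1}^c)^{1/2}\lesssim n^{-1/2}+K^{-1/2}.
\]
The last step applies Lemma \ref{conc} with $t=2^j/\sqrt n$ and sums over $j\ge0$ with weights $4^{-j}$.

\emph{The term $A_3$.} Conditioning on $\cF_{n-1}$ gives $|A_3|\le(n/\omega)\Gamma(u)\lesssim\Gamma(u)/\sqrt K$. This completes the proof. \qed

\section{Proof of Proposition \ref{prop2} when $K\le n^{10}$}\label{secC}

Put $\ell=\log n$. Call a quantity \emph{negligible} if it is $O(n^{-A})$ for every $A$, with a constant depending only on $A,c_0,c_1$. We write $\nu_n$ for any such quantity. All variables integrated in this section have second moments bounded by a fixed power of $n$. Discarding an event of negligible probability therefore changes their expectations by $\nu_n$.

A set of $m$ rows, $n-2\le m\le n$, is \emph{regular} if, for every $k$,
\[
\max_i|g_{ik}|\le\ell^2,\qquad\Big|\sum_ig_{ik}\Big|\le\sqrt n\,\ell,\qquad
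\Big|\frac{\sum_ig_{ik}^2}{m\sigma_k^2}-1\Big|\le n^{-0.45}.
\]
Regularity fails with negligible probability. This follows from the sub-exponential tail bound, Bernstein's inequality, and Hoeffding's inequality after truncation at $\ell^2$. For a regular set,
\begin{equation}\label{stud}
\max_k\big|T_{mk}-S_{mk}/(\sigma_k\sqrt m)\big|\lesssim\ell n^{-0.45}.
\end{equation}
Let $a$ and $b$ be the sum and the sum of squares of column $k$ in a regular set. Appending an entry $z$ gives the ratio $t_k(z)=(a+z)/(b+z^2)^{1/2}$, and
\begin{equation}\label{der}
t_k'(z)=\frac{b-az}{(b+z^2)^{3/2}}\asymp n^{-1/2}\qquad\text{for }|z|\le\ell^2.
\end{equation}

\subsection{Low thresholds}

The proof of the next lemma is an iterated Lindeberg argument in the spirit of \citet{CCKK22}.

\begin{lemma}\label{low}
If $K\le n^{10}$, $u\ge0$ and $Ke^{-u^2/2}\ge n^{0.1}$, then $\Pr(M_n\le u)\lesssim n^{-1/2}$.
\end{lemma}

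\begin{proof}
Note that $u^2\le20\ell$, and put $\eta=1/\ell$. Let $\xi_i=(g_{ik}/(\sigma_k\sqrt n))_{k\in[K]}$. Let $\zeta_i$ be independent centered Gaussian vectors with the same covariance. Define
\[
W^j=\sum_{i\le j}\xi_i+\sum_{j<i\le n}\zeta_i,\qquad
p_j(w)=\Pr(\max_kW_k^j\le w),\qquad p(w)=\max_{0\le j\le n}p_j(w).
\]
By \eqref{stud}, $\Pr(M_n\le u)\le p(u+\eta)+\nu_n$.

We first bound $p_0$. By \eqref{rho}, a greedy selection gives $K'\ge cK/\ell^4$ coordinates with pairwise correlations at most $\ell^{-2}$. Slepian's inequality compares them with $\ell^{-1}N_0+(1-\ell^{-2})^{1/2}N_k$, where the $N_k$ are independent standard normal variables. Splitting on the event $N_0<-2\sqrt\ell$ gives
\[
p_0(u+4\eta)\le n^{-2}+\Phi(u+3\ell^{-1/2})^{K'}
\le n^{-2}+\exp(-cK'e^{-u^2/2}\ell^{-1/2})\lesssim n^{-2}.
\]

Next, let $\theta=2(\log K)/\eta$ and $L(x)=\theta^{-1}\log\sum_ke^{\theta x_k}$. Then $0\le L(x)-\max_kx_k\le\eta/2$. For $r\le3$, the absolute values of the $r$-th order partial derivatives of $L$ sum to $O(\theta^{r-1})$ \citep{CCK}. Compose $L$ with a smooth cutoff that decreases from one to zero on $[w+\eta/2,w+\eta]$. This gives $\varphi$ with
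\begin{gather*}
\ind\{\max_kx_k\le w\}\le\varphi(x)\le\ind\{\max_kx_k\le w+\eta\},\\
\sum_{k,l,r}|\partial_{klr}\varphi(x)|\lesssim\ell^5\ind\{\max_kx_k\le w+\eta\}.
\end{gather*}
Expand $\varphi(W^j)$ and $\varphi(W^{j-1})$ about $W^j-\xi_j$. The terms up to order two have equal expectations. Outside a negligible event, $|\xi_j|_\infty+|\zeta_j|_\infty\lesssim\ell^2/\sqrt n$. Both remainders are then at most $C\ell^{11}n^{-3/2}\ind\{\max_kW^j_k\le w+2\eta\}$ in absolute value. Summing over $j$ yields
\[
p(w)\le p_0(w+\eta)+C\ell^{11}n^{-1/2}p(w+2\eta)+\nu_n.
\]
Applying this at $w=u+\eta$ and at $w=u+3\eta$ gives $p(u+\eta)\lesssim\ell^{22}/n\lesssim n^{-1/2}$.
\end{proof}

\subsection{A weighted anti-concentration inequality}

For the rest of Section \ref{secC}, let $m=n-1$ and $S=S_m$. The next lemma uses the first-exceedance argument of \citet{Kane}, which \citet{OST} turned into an anti-concentration bound for polytopes. We need a version with a weight and with self-normalization.

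\begin{lemma}\label{anti}
Let $N$ be a seminorm on $\R^K$ with $N(x)\le2|x|$, $\|N(S)\|_2\lesssim\sqrt{n\log K}$ and $\E N(g)\lesssim\log K$. Then
\[
\sup_w\E\big[N(S)\ind\{w<M_m\le w+n^{-1/2}\}\big]\lesssim\log K.
\]
\end{lemma}

\begin{proof}
Append the negatives of the $K$ columns, so that $M_m=\max_{a\in[2K]}T_{ma}$. Let $g_i'$ be independent copies of the rows. A superscript $(i)$ indicates that $g_i$ has been replaced by $g_i'$.

Each $g_{ia}$ is centered, with variance at least $c_1$ and bounded fourth moment. By H\"older's inequality, its positive part has mean at least $c$. The Paley-Zygmund inequality then gives $\Pr(g_{ia}\ge c_2)\ge c_2$ for all $a$ and some $c_2>0$. Thus, outside a negligible event, every column has at least $c_2m/2$ negative entries. By \eqref{der}, replacing such an entry by a value in $[c_2,\ell^2]$ raises $T_{ma}$ by at least $c_3/\sqrt n$, for some $c_3>0$.

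It suffices to treat the interval $(w,w']$ with $w'=w+c_3/\sqrt n$. Let $\kappa$ be the smallest $a$ with $T_{ma}>w'$, and let $\kappa=\infty$ if there is none. Applying the previous paragraph to a column that attains $M_m$ gives
\begin{equation}\label{piv}
\E[N(S)\ind\{w<M_m\le w'\}]\lesssim\frac1m\sum_{i\le m}\E[N(S)\ind\{\kappa=\infty,\ \kappa^{(i)}<\infty\}]+\nu_n.
\end{equation}
Put $s_i(a)=\operatorname{sign}(g_{ia}-g_{ia}')$ and $s_i(\infty)=0$. Outside a negligible event,
\begin{equation}\label{sign}
\ind\{\kappa=\infty,\ \kappa^{(i)}<\infty\}\le s_i(\kappa)-s_i(\kappa^{(i)}).
\end{equation}
To see this, use the monotonicity in \eqref{der}. If $\kappa=\kappa^{(i)}$, both sides vanish. If $\kappa<\kappa^{(i)}$, the replacement lowers $T_{m\kappa}$, so $s_i(\kappa)=1$ and the right side is nonnegative. If $\kappa^{(i)}<\kappa$, then $s_i(\kappa^{(i)})=-1$. The right side is again nonnegative, and it equals one when $\kappa=\infty$.

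Exchanging $g_i$ and $g_i'$ shows that $\E\{N(S)s_i(\kappa^{(i)})\}=-\E\{N(S^{(i)})s_i(\kappa)\}$. Moreover, $|N(S^{(i)})-N(S)|\le N(g_i)+N(g_i')$. By \eqref{sign}, the average in \eqref{piv} is at most
\[
\frac2m\E\Big\{N(S)\max_{a\in[2K]}\Big|\sum_{i\le m}s_i(a)\Big|\Big\}+2\E N(g)+\nu_n.
\]
For fixed $a$, the $s_i(a)$ are independent, centered and bounded by one. The maximum therefore has $L^2$ norm $O(\sqrt{n\log K})$. The Cauchy-Schwarz inequality finishes the proof.
\end{proof}

\subsection{The remaining thresholds}

Let $u_0=[2\max\{0,\log(K/n^{0.1})\}]^{1/2}$. If $u<u_0$, the first alternative of Proposition \ref{prop2} holds, either trivially or by Lemma \ref{low}. We now fix $u\ge u_0$ and show that $\Gamma(u)\lesssim\log K$.

Put $\lambda=n^{-0.4}$, and let
\[
J=\{k\in[K]:\big||T_{mk}|-u\big|\le\lambda\}
\]
be the set of coordinates near the threshold. By \eqref{rho}, there is an integer $s_0\lesssim1$ such that each $k$ has at most $s_0$ indices $l$, including $k$ itself, with $|\rho_{kl}|>1/2$.

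\emph{Step 1: the set $J$ is rarely large.} We claim that
\begin{equation}\label{Jlarge}
\E[|J|\ind\{|J|>s_0\}]\le\sum_{k,l:\,|\rho_{kl}|\le1/2}\Pr(k,l\in J)\lesssim n^{-0.6}.
\end{equation}
The first inequality holds because, when $|J|>s_0$, each $k\in J$ has a partner $l\in J$ with $|\rho_{kl}|\le1/2$.

For the second we use Theorem 1.1 of \citet{Zai}, which in dimension two reads as follows. Let $\xi_i\in\R^2$ be independent and centered, and suppose that
\[
|\E\{(t^\top\xi_i)^2(s^\top\xi_i)^{r-2}\}|\le\tfrac12r!\,(\tau|s|)^{r-2}\E(t^\top\xi_i)^2
\]
for all $s,t\in\R^2$ and integers $r\ge3$. Let $\zeta$ be centered Gaussian with the covariance of $\sum_i\xi_i$. Then, for every Borel set $A$ with $\lambda$-neighborhood $A^\lambda$,
\[
\Pr\Big(\sum_i\xi_i\in A\Big)\le\Pr(\zeta\in A^\lambda)+Ce^{-c\lambda/\tau}.
\]

Take $\xi_i=m^{-1/2}(g_{ik}/\sigma_k,\,g_{il}/\sigma_l)$ with $|\rho_{kl}|\le1/2$. These vectors have $\psi_1$ norm $O(n^{-1/2})$ and satisfy $\E(t^\top\xi_i)^2\ge|t|^2/(2m)$. The condition therefore holds with $\tau=C/\sqrt n$. By \eqref{stud}, $\Pr(k,l\in J)$ is at most $\nu_n$ plus the Gaussian probability of four squares of side $6\lambda$ centered at $(\pm u,\pm u)$. The Gaussian density at $z$ is at most $C\exp[-|z|^2/\{2(1+|\rho_{kl}|)\}]$. Since $u\ge u_0$ and $\lambda u_0\lesssim1$,
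\[
\Pr(k,l\in J)\lesssim\lambda^2\exp\{-u_0^2/(1+|\rho_{kl}|)\}+\nu_n.
\]
Recall that $u_0^2\le20\ell$ and $Ke^{-u_0^2/2}\le n^{0.1}$. The pairs with $|\rho_{kl}|\le1/\ell$ contribute $O(\lambda^2K^2e^{-u_0^2})=O(\lambda^2n^{0.2})$. By \eqref{rho}, there are $O(K\ell^2)$ other pairs. They contribute $O(\lambda^2K\ell^2e^{-u_0^2/2})=O(\lambda^2\ell^2n^{0.1})$. This proves \eqref{Jlarge}.

\emph{Step 2: a finite family of directions.} For a set $A\subset[K]$ and intervals $I=(I_k)_{k\in A}$, let
\[
b(A,I)=\E\Big[g\prod_{k\in A}\ind\{g_{(k)}\in I_k\}\Big].
\]
Define $\tilde b(A,I)$ in the same way, with $q_k(g_{(k)})$ inside the indicators. Here $q_k$ is given by Lemma \ref{quant} with $L=K^5$. By \eqref{cov},
\begin{equation}\label{net}
|b(A,I)-\tilde b(A,I)|\lesssim K^{-2}.
\end{equation}
The number of distinct vectors $\tilde b(A,I)$ with $|A|\le s$ is at most $(1+4K^{11})^s\le K^{14s}$. Let $R_s(x)$ be the maximum of $|x^\top\tilde b|/|\tilde b|$ over the nonzero ones, with $\max\emptyset=0$.

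For unit vectors $a$, Bernstein's inequality gives $\Pr(|a^\top S|>t)\le2\exp\{-c\min(t^2/n,t)\}$. Union bounds have two consequences. First, the seminorm
\[
N(x)=R_{s_0}(x)+|x|/K
\]
satisfies the conditions of Lemma \ref{anti}. Second, outside a negligible event, $R_s(S)\le s\sqrt n\,\ell^2$ for all $s\in[K]$. Regularity gives $|S|\le\sqrt{nK}\,\ell$. Hence, outside a negligible event, \eqref{net} yields
\begin{equation}\label{big}
|S^\top b(A,I)|\lesssim|A|\sqrt n\,\ell^2\qquad\text{for all }A,I.
\end{equation}
We also have the deterministic bound
\begin{equation}\label{small}
|S^\top b(A,I)|\lesssim N(S)\,|b(A,I)|^{1/2}\qquad\text{if }|A|\le s_0.
\end{equation}
Indeed, if $|b|\le K^{-2}$, then $|S^\top b|\le|S|K^{-1}|b|^{1/2}$. Otherwise \eqref{net} gives $|\tilde b|\lesssim|b|\lesssim1$, and $|S^\top b|\lesssim R_{s_0}(S)|b|+|S|K^{-2}$.

\emph{Step 3: the influence of the last row.} Suppose that the first $m$ rows are regular. By \eqref{der}, a last row with $|g_n|_\infty\le\ell^2$ changes each ratio by less than $\lambda$. If $M_m>u+\lambda$, such a row gives $\chi_u=0$, so $|\E(g_n\chi_u\mid\cF_m)|\le\nu_n$.

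If $M_m\le u+\lambda$, put $I_k=\{z:|z|\le\ell^2,\ |t_k(z)|\le u\}$, which is an interval by \eqref{der}. For $|g_n|_\infty\le\ell^2$ we have $\chi_u=\prod_{k\in J}\ind\{g_{nk}\in I_k\}$. Therefore
\[
|\E(g_n\chi_u\mid\cF_m)-b(J,I)|\le\nu_n.
\]
Suppose in addition that $|J|\le s_0$. Let $d=\sqrt n\,|M_m-u|$, and let $\pi$ be the conditional probability that $g_{nk}\in I_k$ for all $k\in J$.
\begin{itemize}
\item If $M_m\le u$, each $I_k$ contains $\{|z|\le\min(cd,\ell^2)\}$. Hence $1-\pi\lesssim e^{-cd}+\nu_n$.
\item If $M_m>u$, a maximizing index $k$ belongs to $J$, and $I_k\subset\{|z|\ge cd\}$. Hence $\pi\lesssim e^{-cd}$.
\end{itemize}
In both cases, \eqref{cov} gives $|b(J,I)|^{1/2}\lesssim e^{-cd}+\nu_n$. Combining this with \eqref{big} and \eqref{small}, we obtain
\[
\Gamma(u)\lesssim\E\big\{N(S)e^{-c\sqrt n|M_m-u|}\big\}+\sqrt n\,\ell^2\,\E[|J|\ind\{|J|>s_0\}]+\nu_n.
\]
Split the range of $M_m$ into intervals of length $n^{-1/2}$. By Lemma \ref{anti}, the first term is at most $C\sum_{j\in\mathbb Z}e^{-c|j|}\log K\lesssim\log K$. By \eqref{Jlarge}, the second is $O(n^{-0.1}\ell^2)=O(1)$. Thus $\Gamma(u)\lesssim\log K$. \qed

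\section{Proof of Proposition \ref{prop2} when $K>n^{10}$}

Lemma \ref{low}, applied to the first $n$ instruments, gives $\Pr(M_n\le2)\lesssim n^{-1/2}$. We may therefore assume $u\ge2$. We need one lemma on entropy and one on the geometry of a self-normalized sum. Below, $H$ denotes Shannon entropy with natural logarithms.

\begin{lemma}\label{info}
Let $\xi,\xi'$ be independent. Let $A=A(\xi)$ and $B=B(\xi')$ be random vectors with $\psi_2$ norms at most one. Let $W_1$ be a finitely valued function of $\xi$, and let $W_2$ be a finitely valued function of $(W_1,\xi')$. Then every function $\psi$ with $|\psi|\le1$ satisfies
\[
|\E\{\psi(\xi,W_2)A^\top B\}|\lesssim\{1+H(W_1)+H(W_2)\}^{1/2}.
\]
\end{lemma}

\begin{proof}
For $t\ne0$ we have $t^\top A\le(t^\top A)^2/|t|^2+|t|^2/4$. Thus $\E e^{t^\top A}\le2e^{|t|^2/4}$. Let $0\preceq\Lambda\preceq I$, and let $\zeta$ be an independent standard Gaussian vector. As in \citet{HKZ},
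\[
\E e^{A^\top\Lambda A/2}=\E e^{\zeta^\top\Lambda^{1/2}A}\le2\E e^{\zeta^\top\Lambda\zeta/4}\le2e^{\tr(\Lambda)/2}.
\]
By Jensen's inequality, every event $\mathcal E$ of positive probability satisfies
\begin{equation}\label{quad}
\E(A^\top\Lambda A\mid\mathcal E)\le\tr\Lambda+2\log\{2/\Pr(\mathcal E)\}.
\end{equation}
The same holds for $B$. Taking $\Lambda$ to be a projection of rank one gives
\begin{equation}\label{lin}
|\E(B\mid\mathcal E)|^2\le1+2\log\{2/\Pr(\mathcal E)\}.
\end{equation}

Let $b=\E(B\mid W_1,W_2)$ and $\Lambda_w=\E(bb^\top\mid W_1=w)$. Given $W_1=w$, the variable $\xi'$ keeps its distribution and $W_2$ is a function of it. Hence $\Lambda_w\preceq\E(BB^\top)\preceq I$. Also, \eqref{lin} gives $\tr\Lambda_w\lesssim1+H(W_2\mid W_1=w)$.

Given $W_1$, the variable $\xi$ is independent of $(\xi',W_2)$. It follows that $\E(\psi A^\top B)=\E(\psi A^\top b)$, and that
\[
\E(A^\top b)^2=\sum_w\Pr(W_1=w)\,\E(A^\top\Lambda_wA\mid W_1=w)\lesssim1+H(W_2\mid W_1)+H(W_1)
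\]
by \eqref{quad}. The Cauchy-Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{geom}
Let $u\ge2$, $a\in\R$, $b\ge0$, and
\[
E=\{(x,y):(a+x+y)^2>u^2(b+x^2+y^2)\}.
\]
Then $E$ is convex. Moreover, there are two numbers $z^+,z^-$ such that every nonempty section $\{x:(x,y)\in E\}$ contains at least one of them.
\end{lemma}

\begin{proof}
Put $\rho=1/(u^2-1)\le1/3$ and $z=a/(u^2-2)$. In the coordinates $\tilde x=x-z$ and $\tilde y=y-z$, the set $E$ is either empty or of the form
\[
(\tilde x-\rho\tilde y)^2<(1-\rho^2)(r^2-\tilde y^2)
\]
for some $r>0$. This is an open ellipse, and its section is nonempty exactly when $|\tilde y|<r$. For $0\le\tilde y<r$, the section contains $\tilde x=\rho r$, because $\rho^2(r-\tilde y)<(1-\rho^2)(r+\tilde y)$. By symmetry, it contains $-\rho r$ for $-r<\tilde y\le0$. Take $z^\pm=z\pm\rho r$.
\end{proof}

Let $\phi$ be the sign of $S_{n-1}^\top\E(g_n\chi_u\mid\cF_{n-1})$, which is $\cF_{n-1}$-measurable. Then $\Gamma(u)=\sum_{j<n}\E(\phi\chi_ug_j^\top g_n)$. Fix $j<n$ and condition on all observations except $j$ and $n$. We prove, uniformly in the conditioning, that
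\begin{equation}\label{pair}
|\E(\phi\chi_ug_j^\top g_n)|\lesssim K^{1/3}(\log K)^{3/2}.
\end{equation}
This suffices, since it gives $\Gamma(u)/\sqrt K\lesssim nK^{-0.15}\le n^{-1/2}$. After conditioning, $\phi$ is a function of observation $j$ alone. Moreover, $\chi_u=1$ exactly when $(g_{jk},g_{nk})\notin E_k$ for all $k$, where each $E_k$ is a fixed set as in Lemma \ref{geom}.

\emph{Step 1: rounding and truncation.} Apply Lemma \ref{quant} with $L=K^2$, and put $x_k=q_k(g_{jk})$ and $y_k=q_k(g_{nk})$. Define
\[
\mathcal K=\{k:(x_k,y_k)\in E_k\},\qquad\tilde\chi=\ind\{\mathcal K=\emptyset\}.
\]
All sections of $E_k$ are intervals. Rounding one coordinate at a time therefore gives $\Pr(\tilde\chi\ne\chi_u)\le4/K$.

Put $\bar g_i=g_i\ind\{|\varepsilon_i|\le c_0\sqrt{\log K}\}$. Then $\|\bar g_i\|_{\psi_2}\le c_0^2\sqrt{\log K}$ and $\Pr(\bar g_i\ne g_i)\le2/K$. Since $\|g_j^\top g_n\|_2\lesssim\sqrt K$, the Cauchy-Schwarz inequality gives
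\begin{equation}\label{round}
|\E(\phi\chi_ug_j^\top g_n)-\E(\phi\tilde\chi\,\bar g_j^\top\bar g_n)|\lesssim1.
\end{equation}

\emph{Step 2: a sample of coordinates.} Draw $t=\lceil K^{2/3}\rceil$ indices from $[K]$, independently and uniformly. Given $\mathcal K$, they all miss $\mathcal K$ with probability $(1-|\mathcal K|/K)^t$. Moreover, $s(1-s/K)^t\le K/t$ for $0\le s\le K$. By averaging, there is a fixed set $P\subset[K]$ with $|P|\le t$ such that
\begin{equation}\label{miss}
\E(|\mathcal K|\ind_{\mathcal O})\le K^{1/3},\qquad\text{where }\mathcal O=\{\mathcal K\cap P=\emptyset\}.
\end{equation}

\emph{Step 3: a short list containing $\mathcal K$.} Let $U=(x_k)_{k\in P}$, $y=(y_k)_{k\in[K]}$ and $\theta=K^{-1/3}$. Let $\mu_k$ be the conditional distribution of $x_k$ given $U$, and let $z_k^\pm$ be the numbers in Lemma \ref{geom} for $E_k$.
\begin{itemize}
\item Call $k$ \emph{rare} if the closed interval between $x_k$ and one of $z_k^+,z_k^-$ has $\mu_k$-measure at most $\theta$.
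\item Call $k$ \emph{likely} if $\mu_k\{x:(x,y_k)\in E_k\}>\theta$.
\end{itemize}
Every $k\in\mathcal K$ is rare or likely. Indeed, the section of $E_k$ at $y_k$ then contains $x_k$ and one of $z_k^\pm$, and so it contains the interval between them.

For any distribution $\mu$ and point $z$, the set $\{x\ge z:\mu[z,x]\le\theta\}$ has $\mu$-measure at most $\theta$. The same is true to the left of $z$. The expected number of rare indices is thus at most $4K\theta=4K^{2/3}$.

By independence of the two observations, $k$ is likely exactly when $\Pr(k\in\mathcal K\mid U,y)>\theta$. The number of likely indices is therefore at most $\theta^{-1}\E(|\mathcal K|\mid U,y)$. The event $\mathcal O$ is determined by $(U,y)$. By \eqref{miss},
\[
\E\big(|\{k:k\text{ is likely}\}|\,\ind_{\mathcal O}\big)\le K^{2/3}.
\]

\emph{Step 4: the two messages.} Let $W_1$ consist of $U$ and the list of rare indices. It is a function of observation $j$. Off $\mathcal O$, let $W_2$ be a special symbol. On $\mathcal O$, let $W_2$ list the pairs $(k,y_k)$ for which $k$ is rare or likely. Then $W_2$ is a function of $W_1$ and observation $n$.

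Observation $j$ and $W_2$ determine $\tilde\chi$. Off $\mathcal O$ we have $\tilde\chi=0$, and on $\mathcal O$ only the listed coordinates can belong to $\mathcal K$.

Each message is a list of expected length $O(K^{2/3})$ over an alphabet of size $O(K^3)$. Appending an end symbol gives a prefix code, so $H(W_1)+H(W_2)\lesssim K^{2/3}\log K$. Apply Lemma \ref{info} with $\psi=\phi\tilde\chi$, after dividing $\bar g_j$ and $\bar g_n$ by $c_0^2\sqrt{\log K}$. This gives
\[
|\E(\phi\tilde\chi\,\bar g_j^\top\bar g_n)|\lesssim(\log K)(K^{2/3}\log K)^{1/2}.
\]
Together with \eqref{round}, this proves \eqref{pair}. Proposition \ref{prop2} and Theorem \ref{thm1} follow. \qed

\section{Proof of Theorem \ref{thm2}}

Here $g\sim N(0,I_K)$. Taking $K_0$ large makes both $K$ and $n$ large. Since $\Phi(\JAR)=\int\ind\{\JAR>x\}\,d\Phi(x)$, every $u$ satisfies
\begin{equation}\label{covd}
\operatorname{Cov}\{\Phi(\JAR),\ind(M_n>u)\}\le d_{n,K}.
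\end{equation}
The U-statistic $V_n$ has a kernel of bounded variance. Its first projection $|g|^2/K$ has variance $2/K$. Hence $\operatorname{Var}(V_n)\lesssim(nK)^{-1}+n^{-2}\lesssim K^{-1}$. With $Q=Q_n$, which has mean zero and variance one,
\begin{equation}\label{repl}
\E|\Phi(\JAR)-\Phi(Q)|\le\E(|Q||V_n-1|)+\Pr(V_n<1/2)\lesssim K^{-1/2}.
\end{equation}

Write $T_k=T_{nk}$ and $B_k=\sum_ig_{ik}^2$. Then $Q=\omega^{-1}\sum_kB_k(T_k^2-1)$. By rotation invariance, the $2K$ variables $T_k,B_k$ are mutually independent. The density of $T_k$ is $a_n(1-t^2/n)^{(n-3)/2}$ on $|t|<\sqrt n$, where $a_n\to(2\pi)^{-1/2}$. It is at least $ce^{-t^2}$ when $t^2\le n/2$.

Choose $u$ with $\Pr(|T_k|>u)=1/K$. For $t=\frac12\sqrt{\log K}$, the density bound gives $\Pr(|T_k|>t)\ge ce^{-(t+1)^2}>1/K$. Therefore $u^2\ge(\log K)/4$. Also $1/4\le\Pr(M_n\le u)\le e^{-1}$.

Let $T_k'$ be further independent variables, distributed as $T_k$ given $|T_k|\le u$. Obtain $Q^\circ$ from $Q$ by replacing $T_k$ with $T_k'$ whenever $|T_k|>u$. Then $Q^\circ\le Q$, and $Q^\circ$ is distributed as $Q$ given $M_n\le u$. Hence
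\[
\operatorname{Cov}\{\Phi(Q),\ind(M_n>u)\}=\Pr(M_n\le u)\,\E\{\Phi(Q)-\Phi(Q^\circ)\}.
\]
Given $M_n>u$, let $k$ be the first index with $|T_k|>u$. With conditional probability at least $1-8/n-2/u^2\ge0.9$, we have $B_k\ge n/2$ and $(T_k')^2\le u^2/2$. In addition, $\Pr(|Q|>2)\le1/4$. So, with probability at least $0.9(1-e^{-1})-1/4>1/4$,
\[
|Q|\le2\qquad\text{and}\qquad Q-Q^\circ\ge\frac{nu^2}{4\omega}\ge c\,\frac{\log K}{\sqrt K}.
\]
The last covariance is therefore at least $cK^{-1/2}\log K$. By \eqref{covd} and \eqref{repl}, $d_{n,K}\ge K^{-1/2}(c\log K-C)$. This proves the theorem for large $K_0$. \qed

\section{Proof of Corollary \ref{cor2}}\label{secF}

The event $\{p_M\le t\}$ says that $M_n$ lies in an upper half-line. By taking limits, Theorem \ref{thm1} also holds with strict inequalities and with $u=\infty$. Hence every interval $I\subset[0,1]$ of length $1/L$ satisfies
\[
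|\Pr(p_J\in I,\ p_M\le t)-L^{-1}\Pr(p_M\le t)|\lesssim\delta_{n,K}.
\]
The test rejects exactly when $p_M\le r(p_J)$, where $r(s)=\min\{1,e^{-l(\alpha)/2}/s\}$ and $r(0)=1$. The function $r$ is nonincreasing, and $\int_0^1r(s)\,ds=\alpha$.

Divide $[0,1]$ into $L$ equal intervals, and bound $r$ on each by its values at the endpoints. The upper and lower Riemann sums are within $1/L$ of $\alpha$. The rejection probability is thus at most $\alpha+\eta+1/L+CL\delta_{n,K}$. Under the two-sided condition, it is also at least $\alpha-\eta-1/L-CL\delta_{n,K}$. Take $L=\lceil\delta_{n,K}^{-1/2}\rceil$. \qed

It remains to check the two examples after the corollary. Theorem 2.3 of \citet{JSW} gives
\[
\frac{\Pr(\pm T_{nk}\ge x)}{1-\Phi(x)}=1+O\Big\{\frac{(1+x)^3}{d_k^3}\Big\}
\qquad\text{for }0\le x\le d_k=\frac{n^{1/6}\sigma_k}{\|g_{1k}\|_3},
\]
with an absolute constant. Here $d_k\asymp n^{1/6}$. For $1/K\le t<1$, the upper $t/(2K)$-quantile of $\Phi$ is $O(\sqrt{\log K})=o(n^{1/6})$. A union bound shows that the Bonferroni $p$-value satisfies $\Pr(p_M\le t)\le t+o(1)$ uniformly in this range. Monotonicity extends the bound to $t<1/K$.

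If the coordinates of $g$ are symmetric, condition on $(|g_{ik}|)_{i\in[n]}$. Hoeffding's inequality gives $\Pr(|T_{nk}|\ge x)\le2e^{-x^2/2}$. A union bound then yields $\Pr(p_M\le t)\le t$ in the second example.

\end{document}
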